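\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\ep}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf Optimal Rates of Return to Rest\\ for Wave Equations with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

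\begin{abstract}
We study how fast a moving control can bring a linear viscoelastic solid back to rest, when both the state and the control must decay. The memory is completely monotone and acts on the principal part throughout the body. It may be singular at the origin, anisotropic and space dependent, under uniform coercivity and Lipschitz assumptions. A control that never reaches some part of the body cannot beat the decay of the kernel. We show that a moving control can, and by how much. For every measurable control region, and every regular rate $e^{-c\om(t)}$ between polynomial and exponential that is faster than the kernel, the rate is attainable if and only if a weighted inequality for polynomials holds uniformly on the vertical rays. For time-periodic regions this means that almost every point is covered for a uniformly positive time in each period and that $\int_1^\infty\om(t)t^{-3/2}dt<\infty$. The rate is then attained by an explicit integral feedback of infinite order. Thus, for power-law kernels, the decay $e^{-ct^\gamma}$ is attainable from such regions exactly when $\gamma<1/2$. If the body is swept only at the times $\exp\sqrt{n/\beta}$, the critical exponent becomes the root of $\gamma\tan\pi\gamma=2\pi\beta$ in $(0,1/2)$.
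\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93D15, 93B05, 74D05, 35R09, 44A60.

\medskip

\noindent{\bf Key Words}. Wave equations with memory, moving control, optimal decay rate, moment problem, integral feedback.

\section{Introduction}

We ask how fast a control can bring the following viscoelastic system back to rest:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_{tt}+Ay-\int_0^tB(t-s)y(s)\,ds=\chi_Ou&\mbox{in }(0,\infty)\times\Omega,\\[2mm]
y=0&\mbox{on }(0,\infty)\times\partial\Omega,\\[1mm]
y(0)=y_0,\quad y_t(0)=y_1&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$ is a bounded domain with smooth boundary and $y$ takes values in $\R^m$. The control region $O$ is a measurable subset of $(0,\infty)\times\Omega$, and $O_x=\{t\mid(t,x)\in O\}$ is the set of times at which it covers the point $x$. The assumptions on $A$ and $B$ are stated in (H) below. The basic example is
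\begin{equation}\label{model}
y_{tt}-\Delta y+\int_0^tb(t-s)\Delta y(s)\,ds=\chi_Ou,
\end{equation}
where $b$ is any completely monotone function with $0<\int_0^\infty b\,dt<1$.

For a kernel with a power tail, $b(t)\asymp t^{-1-\alpha}$ as $t\to\infty$, our results read as follows. In each statement the decay is required of both the state and the control.
\begin{enumerate}
\item[i)] If the control never reaches some set of positive measure, some data admit no decay of order $t^{-1-\alpha-\ep}$ with $\ep>0$.
\item[ii)] If the control moves periodically and covers every point for a uniformly positive time, an explicit feedback gives the decay $e^{-t^\gamma}$, for any prescribed $\gamma<1/2$.
\item[iii)] No nonzero datum admits the decay $e^{-c\sqrt t}$, even if the control acts everywhere.
\item[iv)] About $\beta\log^2t$ sweeps of the body up to time $t$, suitably timed, already give a stretched exponential decay. The critical exponent then solves $\gamma\tan\pi\gamma=2\pi\beta$.
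\end{enumerate}
More generally, Theorem \ref{th1} decides whether a rate is attainable for every kernel satisfying (H), every measurable region, and every regular rate between polynomial and exponential.

Driving $(y,y_t)$ to zero at one instant does not put a system with memory at rest. With a fixed support, rest is in general out of reach (\cite{IP,RS1}). Moving controls were used for viscous models in \cite{MRR,CRZ} and for equations with memory in \cite{CZZ,LZZ,BM,WZZ}. The starting point of the present work is the paper \cite{LZZ} of L\"u, Zhang and Zuazua. For waves with a lower order memory, they drive the state and the memory term to zero together under their Moving Geometric Control Condition (MGCC). This condition asks $O$ to meet both the optical rays and the vertical rays $\{x=\mbox{const}\}$. They note that rest follows for kernels such as a single exponential, and they give a kernel for which rest is impossible. They also single out principal order, space dependent and less regular memory, and nonlinear terms, as directions for further study. Finite sums of exponentials are treated in \cite{RS2} with a control acting everywhere. Equations that are fractional in time cannot be put at rest at all (\cite{LZ}).

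For the long memories that are common in rheology, the natural question is therefore the speed at which rest can be approached. The decay of uncontrolled solutions has been studied since \cite{Daf}, and it is governed by the kernel; see \cite{CP} for upper bounds and \cite{FP,Bom} for converse and two-sided statements. We know of no earlier result that determines the rates a control can reach beyond this limit.

A simple computation shows what the control has to do. If $y$ vanishes after time $T$, then for large $t$,
$$
\int_0^tb(t-s)y(s)\,ds=\sum_{k\ge0}\frac{(-1)^kb^{(k)}(t)}{k!}\int_0^Ts^ky(s)\,ds .
$$
For a power kernel, each vanishing moment of $y$ gains one power of $t$. A nonzero function with compact support cannot have all its moments equal to zero. A rapidly decaying one can, as Stieltjes' example $e^{-t^{1/4}}\sin t^{1/4}$ shows. We shall prove that the control problem is equivalent to a family of moment problems, one on each set $O_x$.

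Set $H=L^2(\Omega)^m$, $V=H_0^1(\Omega)^m$ and $D=H^2(\Omega)^m\cap V$. The norm and inner product of $H$ are $|\cdot|$ and $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is the pairing of $V'$ with $V$. The following assumption holds throughout.

\medskip\noindent{\bf (H)} {\it There is a finite positive Borel measure $\nu\ne0$ on $(0,\infty)$ such that
$$
B(t)=\int\la e^{-\la t}C_\la\,d\nu(\la),\qquad A=A_0+\int C_\la\,d\nu(\la).
$$
Here $A_0=-\operatorname{div}(\mathbf a(x)\nabla\cdot)$ and $C_\la=-\operatorname{div}(\mathbf c(\la,x)\nabla\cdot)$. The coefficients are symmetric linear maps of $\R^{m\times d}$, Borel in $\la$, and bounded in $W^{1,\infty}(\Omega)$ uniformly in $\la$. For some $\delta>0$,
$$
\langle A_0\ph,\ph\rangle\ge\delta|\ph|_V^2,\qquad\langle C_\la\ph,\ph\rangle\ge\delta|\ph|_V^2,\qquad\forall\,\ph\in V,\ \la>0 .
$$}

We put $b(t)=\int\la e^{-\la t}d\nu(\la)$. This function is integrable, and $b(0+)=\infty$ is allowed. By Bernstein's theorem, \eqref{model} satisfies (H) with $C_\la=-\Delta$. By Korn's inequality, (H) also covers the system of linear viscoelasticity with uniformly positive Lipschitz moduli.

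A hat denotes the Laplace transform in time. Spaces are complexified when needed, and $L^p(X)$ stands for $L^p(0,\infty;X)$. The next standard result is proved in the Appendix.

\begin{proposition}\label{wp}
Let $(y_0,y_1)\in V\times H$ and $f\in L^1_{loc}([0,\infty);H)$. The system \eqref{sys} with the source $f$ in place of $\chi_Ou$ has a unique solution $y\in C([0,\infty);V)\cap C^1([0,\infty);H)$, and $|y(t)|_V+|y_t(t)|\le C(|y_0|_V+|y_1|+\int_0^t|f|\,ds)$. If $f\in L^1(H)$ or $f\in L^2(H)$, then for $\Re z>0$,
\begin{equation}\label{lap}
L(z)\hat y(z)=\hat f(z)+y_1+zy_0,\qquad L(z):=z^2+A-\hat B(z).
\end{equation}
\end{proposition}

\begin{definition}
A {\it weight} is a continuous concave function $\om:[0,\infty)\to[0,\infty)$ with $\om(0)=0$ and $\om(t)=o(t)$ at infinity. A {\it rate} is a weight which, for large $t$, is $C^1$ with $t\om'(t)$ nondecreasing and unbounded. We write $L^p_\om(X)=\{f\mid e^\om f\in L^p(X)\}$.
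\end{definition}

Weights are nondecreasing and subadditive. Rates are strictly increasing and satisfy $\om(t)/\log t\to\infty$. Examples of rates are $t^\gamma(\log t)^s$ with $0<\gamma<1$, $s\in\R$, and $(\log t)^s$ with $s>1$, modified on a bounded interval if necessary.

\begin{definition}\label{stab}
Let $\om$ be a rate. The system \eqref{sys} is {\it $\om$-stabilizable} if for every $(y_0,y_1)\in V\times H$ there are $c>0$ and $u\in L^2_{c\om}(H)$ such that
$$
|y(t)|_V+|y_t(t)|=O(e^{-c\om(t)})\qquad\mbox{as }t\to\infty .
$$
\end{definition}

\begin{remark}
The decay of $u$ is essential. A control acting everywhere can hold $y$ at zero by balancing the memory force forever, but the body has then not returned to rest.
\end{remark}

The paper is arranged as follows. Section \ref{s2} derives the constraints that a slowly decaying kernel places on fast trajectories. Section \ref{s3} states the main results. Section \ref{s4} reduces the decay estimates to a system with short memory, and Section \ref{s5} contains the proofs of the main results. Section \ref{s6} lists some open problems.

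\section{Analysis of slowly decaying kernels}\label{s2}

Given a rate $\om$, we call $b$ {\it $\om$-slow} if $\int_0^\infty b\,e^{c\om}dt=\infty$ for all $c>0$. Since $b$ decreases, this means that $b(t)$ is not $O(e^{-c\om(t)})$ for any $c>0$.

\begin{example}
A kernel with a power tail, such as that of the fractional Zener solid, is $\om$-slow for every rate. The Kohlrausch kernel, a multiple of $-\frac d{dt}e^{-t^\alpha}$ with $0<\alpha<1$, is $t^\gamma$-slow exactly when $\gamma>\alpha$.
\end{example}

All our obstructions come from the positivity of the kernel, through the next lemma.

\begin{lemma}\label{pos}
Let $\om$ be a weight. If $h\in L^1_\om(V)$, $B*h\in L^1_\om(V')$ and $\ph:=\int_0^\infty h\,dt\ne0$, then $\int_0^\infty b\,e^\om dt<\infty$.
\end{lemma}

\begin{proof}
Let $W(t)=\exp\min\{\ep t,\om(t),n\}$. By Fubini's theorem,
$$
\int_0^\infty W\langle B*h,\ph\rangle\,dt=\int_0^\infty W(\tau)\langle B(\tau)\ph_\tau,\ph\rangle\,d\tau,\qquad
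\ph_\tau=\int_0^\infty\frac{W(\tau+s)}{W(\tau)}h(s)\,ds .
$$
As $\log W$ is a weight, $1\le W(\tau+s)/W(\tau)\le e^{\min\{\ep s,\om(s)\}}$. Hence $\ph_\tau\to\ph$ in $V$ as $\ep\to0$, uniformly in $\tau$ and $n$. By (H), $\langle B(\tau)\ph,\ph\rangle\ge\delta b(\tau)|\ph|_V^2$ and $\|B(\tau)\|_{\cL(V,V')}\le Cb(\tau)$. So for a small fixed $\ep$ the right hand side is at least $\frac\delta2|\ph|_V^2\int bW$. The left hand side is bounded independently of $n$. Let $n\to\infty$ and note that $\min\{\ep t,\om(t)\}=\om(t)$ for large $t$.
\end{proof}

Let $J$ be the convolution with $e^{-t}$. Its symbol is $(1+z)^{-1}$, and it is bounded on every $L^p_\om$. By \eqref{lap},
$$
B*J^2y=AJ^2y+(I-J)^2y-J^2f-te^{-t}y_1-(1-t)e^{-t}y_0 .
$$
Therefore, for any weight $\om$,
\begin{equation}\label{mem}
y\in L^1_\om(V),\quad f\in L^1_\om(H)\quad\Longrightarrow\quad B*J^2y\in L^1_\om(V').
\end{equation}

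\begin{proposition}\label{fixed}
Suppose that $O_x$ is a null set for all $x$ in a measurable set $U\subset\Omega$, and that $\chi_Uy_1\neq0$ in $H$. Let $\om$ be a weight. If a control $u\in L^1_\om(H)$ gives a solution $y\in L^1_\om(V)$, then $\int_0^\infty b\,e^\om dt<\infty$.
\end{proposition}

\begin{proof}
Letting $z\downarrow0$ in \eqref{lap} gives $A_0\int y\,dt=y_1+\int\chi_Ou\,dt$, which equals $y_1$ on $U$. Thus $\int J^2y\,dt=\int y\,dt\ne0$. Apply \eqref{mem} and Lemma \ref{pos}.
\end{proof}

With $\om=\alpha\log(1+t)$, this is statement i) of the Introduction. The same argument applies to the higher moments.

\begin{proposition}\label{flat}
Let $\om$ be a rate and let $b$ be $\om$-slow. Suppose that, for some $c>0$, a source $f\in L^1_{c\om}(H)$ gives a solution $y\in L^1_{c\om}(V)$. Then $\int_0^\infty t^ny\,dt=0$ for all integers $n\ge0$. Moreover, for every polynomial $P$ with coefficients in $H$,
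\begin{equation}\label{mom}
\int_0^\infty(f(t),P(t))\,dt=(y_0,P'(0))-(y_1,P(0)).
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $y$ has a first nonzero moment, of order $n$. Put $h=J^2y$ and $g=B*h$, so that $g\in L^1_{c\om}(V')$. As $z\downarrow0$, we have $\hat h(z)=z^n(\ph+o(1))$ with $\ph\ne0$, and $\hat g=\hat B\hat h=O(z^n)$. Thus the moments of $h$ and $g$ of order less than $n$ vanish. Their $n$-fold primitives $h_n,g_n$, taken from $0$, can therefore also be computed from $+\infty$. Since $\om(t)/\log t\to\infty$, they lie in $L^1_{c\om/2}$. Now $B*h_n=g_n$ and $\int h_n\,dt=\ph$, so Lemma \ref{pos} contradicts the slowness of $b$.

Hence $\hat y(z)=O(z^n)$ for every $n$. By \eqref{lap},
\begin{equation}\label{mom2}
\hat f(z)+y_1+zy_0=O(z^n)\quad\mbox{as }z\downarrow0,\qquad\forall\,n .
\end{equation}
By Taylor's formula, \eqref{mom2} is equivalent to \eqref{mom}.
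\end{proof}

For a rate $\om$, put $M_n=\sup_{t\ge0}t^ne^{-\om(t)}$. We shall use the inequality
\begin{equation}\label{leg}
\inf_{n\ge0}r^{-n}M_n\le Cre^{-\om(r)},\qquad r\ge1 .
\end{equation}
To see it, let $t\om'(t)$ be nondecreasing on $[t_0,\infty)$, where $t_0\geq1$. We may assume that $r\ge t_0$. With $p=r\om'(r)$, the maximum of $t^pe^{-\om(t)}$ on $[t_0,\infty)$ is attained at $r$. So $M_n\le e^{\om(t_0)}r^pe^{-\om(r)}$ for $n=\lfloor p\rfloor$, which gives \eqref{leg}.

\begin{proposition}\label{barrier}
Under the assumptions of Proposition \ref{flat}, if $\int_1^\infty\om(t)t^{-3/2}dt=\infty$, then $y\equiv0$. In particular $y_0=y_1=0$.
\end{proposition}

\begin{proof}
This is the classical argument for Carleman's uniqueness criterion (see \cite{Akh,Koo}). Replacing $\om$ by $c\om$, we take $c=1$. For $\ph\in H$, let $F(\zeta)=\int_0^\infty(y(t),\ph)(t+\zeta)^{-1}dt$. As all the moments of $y$ vanish,
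$$
F(\zeta)=\int_0^\infty\Big(\frac{-t}\zeta\Big)^n\frac{(y(t),\ph)}{t+\zeta}\,dt,\qquad\forall\,n .
$$
Take $\zeta=(1+z)^2$ with $\Re z\ge0$. Then $|t+\zeta|=|1+z+i\sqrt t|\,|1+z-i\sqrt t|\ge1$, and \eqref{leg} gives $|F(\zeta)|\le C|\zeta|e^{-\om(|\zeta|)}$. So $G(z)=F((1+z)^2)$ is bounded and holomorphic in the right half-plane, and $\int_\R(1+s^2)^{-1}\log|G(is)|\,ds=-\infty$. It follows that $G=0$. Since $F$ is the iterated Laplace transform of $(y,\ph)$, we get $y=0$.
\end{proof}

\section{The Vertical Moment Condition and the main results}\label{s3}

The identity \eqref{mom} contains no space derivative. It can be read separately on each vertical ray, and this suggests the following condition.

\begin{definition}
The region $O$ satisfies the {\it Vertical Moment Condition} (VMC) for the rate $\om$ if there are $c,C>0$ such that, for almost every $x\in\Omega$ and every real polynomial $p$,
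\begin{equation}\label{vmc}
|p(0)|^2\le C\int_{O_x}|p(t)|^2e^{-2c\om(t)}dt .
\end{equation}
\end{definition}

\begin{remark}
For a fixed $x$, \eqref{vmc} says that the measure $\chi_{O_x}e^{-2c\om}dt$ is not determined by its moments (see \cite{Akh}). The VMC plays the role of the vertical part of the MGCC. No condition on optical rays appears, because under (H) the memory itself damps the high frequency waves.
\end{remark}

\begin{theorem}\label{th1}
Assume {\rm(H)}. Let $\om$ be a rate and let $O$ be measurable.

{\rm i)} If $b$ is not $\om$-slow, then \eqref{sys} is $\om$-stabilizable with $u=0$.

{\rm ii)} If $b$ is $\om$-slow, then \eqref{sys} is $\om$-stabilizable if and only if $O$ satisfies the VMC for $\om$.
\end{theorem}

Assertion i) is of a known type (compare \cite{CP}) and is included to complete the alternative. For periodic regions, assertion ii) takes an explicit form.

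\begin{theorem}\label{th2}
Assume {\rm(H)}. Let $\om$ be a rate, let $b$ be $\om$-slow, and let $\chi_O$ be $T$-periodic in time. Then \eqref{sys} is $\om$-stabilizable if and only if
\begin{equation}\label{two}
\operatorname*{ess\,inf}_{x\in\Omega}|O_x\cap(0,T)|>0\qquad\mbox{and}\qquad\int_1^\infty\frac{\om(t)}{t^{3/2}}\,dt<\infty .
\end{equation}
The second condition is necessary for every measurable $O$, periodic or not.
\end{theorem}

\begin{example}
Let $O$ be periodic and satisfy the first condition in \eqref{two}. For a kernel with a power tail, the rate $\sqrt t\,(\log t)^{-s}$ is attainable exactly when $s>1$. For the Kohlrausch kernel, the rate $t^\gamma$ is attainable exactly when $\gamma\le\alpha$ or $\gamma<1/2$. So the control improves the exponent of this material if and only if $\alpha<1/2$.
\end{example}

The rates of Theorem \ref{th2} can be reached by feedback, and periodicity is not needed for this. Suppose that there are $T,\ell>0$ such that
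\begin{equation}\label{rec}
\ell_j(x):=|O_x\cap(jT,(j+1)T)|\ge\ell\qquad\mbox{for all integers }j\ge0\mbox{ and a.e. }x\in\Omega .
\end{equation}
Put $\rho(t,x)=T\chi_O(t,x)/\ell_j(x)$ for $jT\le t<(j+1)T$. Let $\om$ be a rate satisfying the second condition in \eqref{two}, and put
$$
a_n=5\big[\om^{-1}(n/2)\big]^{-1/2},\qquad n\ge1 .
$$
Exactly $\lfloor2\om(t)\rfloor$ of these numbers are at least $5/\sqrt t$. Hence $\sum a_n\le\int_0^{a_1}2\om(25/s^2)\,ds<\infty$. For an integer $N\ge1$, define
$$
K(z)=\prod_{n\ge N}\Big(1+\frac{a_n}z\Big)-1=\sum_{j\ge1}\frac{k_j}{z^j},\qquad k(t)=\sum_{j\ge1}\frac{k_j\,t^{j-1}}{(j-1)!},\qquad\sigma=\sum_{n\ge N}a_n .
$$
Since $0\le k_j\le\sigma^j/j!$, the function $k$ is entire and $\hat k=K$ for $\Re z>0$. Our feedback is
\begin{equation}\label{fb}
u=-\rho w,\qquad w(t)=A_0\int_0^tk(t-s)y(s)\,ds .
\end{equation}
A solution of the closed loop is required to satisfy $w\in L^2_{loc}([0,\infty);H)$. We write
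$$
\|y\|_\om=\big\|e^\om(|y|_V+|y_t|)\big\|_{L^2(0,\infty)\cap L^\infty(0,\infty)} .
$$

\begin{theorem}\label{th3}
Assume {\rm(H)} and \eqref{rec}, and let $\om$ be a rate with $\int_1^\infty\om(t)t^{-3/2}dt<\infty$. For every sufficiently large $N$ there is $C>0$ with the following property. For all $(y_0,y_1)\in V\times H$ and $f\in L^2_\om(H)$, the system \eqref{sys} with right hand side $\chi_Ou+f$ and with the feedback \eqref{fb} has a unique solution, and
\begin{equation}\label{est}
\|y\|_\om+\|u\|_{L^2_\om(H)}\le C\big(|y_0|_V+|y_1|+\|f\|_{L^2_\om(H)}\big).
\end{equation}
\end{theorem}

\begin{remark}
The law \eqref{fb} is local in space. It involves the material only through the static operator $A_0$ and the lower bound on $N$. It is a version, of infinite order and with moving support, of the low-gain integral controllers of regulation theory (\cite{Dav,LT}).
\end{remark}

\begin{corollary}\label{nl}
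Keep the assumptions and the feedback of Theorem \ref{th3}. Let $\Phi:V\to H$ satisfy $\Phi(0)=0$, and let its Lipschitz constant on $\{|\ph|_V\le r\}$ tend to $0$ with $r$. For sufficiently small $(y_0,y_1)\in V\times H$, the closed loop with right hand side $\chi_Ou+\Phi(y)$ has a global solution, and $\|y\|_\om+\|u\|_{L^2_\om(H)}\le C(|y_0|_V+|y_1|)$.
\end{corollary}

One may take $\Phi(y)=\pm|y|^{p-1}y$, with the pointwise modulus, $p>1$ and $p(d-2)\le d$.

Our last result shows that the control may be switched off almost all the time, and it identifies the resulting loss in the rate.

\begin{theorem}\label{th4}
Assume {\rm(H)}. Let $\beta>0$ and $t_n=\exp\sqrt{n/\beta}$. Suppose that $O\subset\bigcup_{n\ge1}(t_n,t_n+1)\times\Omega$ and that, for some $\ell>0$, the set $O_x\cap(t_n,t_n+1)$ contains an interval of length $\ell$ for every $n$ and almost every $x$. Define $\gamma_\beta\in(0,1/2)$ by
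$$
\gamma_\beta\tan(\pi\gamma_\beta)=2\pi\beta .
$$
Let $0<\gamma<1$ and let $b$ be $t^\gamma$-slow. Then \eqref{sys} is $t^\gamma$-stabilizable if $\gamma<\gamma_\beta$, and it is not if $\gamma>\gamma_\beta$.
\end{theorem}

\section{Reduction of the decay problem to a system with short memory}\label{s4}

Fix $\la_0\in(0,1]$ with $\nu((\la_0,\infty))>0$. Write $B=B^\flat+B^\sharp$, where $B^\flat$ is the part of the integral in (H) over $\la\le\la_0$. The {\it short memory system} is \eqref{sys} with $B^\sharp$ in place of $B$. It satisfies (H), with $\nu$ restricted to $(\la_0,\infty)$ and $A_0$ replaced by $A_0+\int_{\la\le\la_0}C_\la d\nu$. Its symbol is $L^\sharp=L+\hat B^\flat$. The following lemma is proved in the Appendix.

\begin{lemma}\label{res}
There are $\kappa,\eta\in(0,1/2)$ and $C>0$ such that:

{\rm i)} On $\Sigma=\{z\mid\Re z>-\kappa\min(1,|\Im z|)\}$, the inverse $Y=L^{-1}$ exists and is holomorphic, and $\|Y(z)\|_{\cL(H,D)}\le C(1+|z|)$. Moreover $A_0Y(z)\to I$ in $\cL(H)$ as $z\to0$ in $\Sigma$.

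{\rm ii)} On $\{\Re z>-\eta\}$, the inverses $Y^\sharp=(L^\sharp)^{-1}$ and $(A-\hat B^\sharp)^{-1}$ exist and are holomorphic. Their norms in $\cL(H,D)$ are at most $C(1+|z|)$ and $C$, respectively.

{\rm iii)} The solution $y^\sharp$ of the short memory system with source $f$ satisfies
$$
|y^\sharp(t)|_V+|y^\sharp_t(t)|\le Ce^{-\eta t}(|y_0|_V+|y_1|)+C\int_0^te^{-\eta(t-s)}|f(s)|\,ds .
$$
\end{lemma}

Let $X,X_1$ be Hilbert spaces. By the Paley--Wiener theorem, a bounded holomorphic function $F:\{\Re z>0\}\to\cL(X,X_1)$ defines a causal operator from $L^2(X)$ to $L^2(X_1)$, of norm at most $\sup\|F\|$. We call it a multiplier and denote it by the same letter. For instance, $JY$ is the multiplier $Y(z)/(1+z)$. We also put
$$
\Gamma(z)=(1+z)\hat B^\flat(z)=\int_{\la\le\la_0}\frac{(1+z)\la}{z+\la}\,C_\la\,d\nu(\la).
$$
Since $|z+\la|\ge c(|z|+\la)$ on $\Sigma$, the function $\Gamma$ is bounded on $\Sigma$ with values in $\cL(D,H)$.

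For a bounded causal operator $\cN:L^2(X)\to L^2(X_1)$ and an integer $j\geq0$, let
$$
[\cN]_j=\sup_{i=0,1,\dots}\|\chi_{[i+j,i+j+1)}\,\cN\,\chi_{[i,i+1)}\| .
$$
Given a weight $\om$, we write $\cN\in\cA_\om$ if $\sum_je^{\om(j)}[\cN]_j<\infty$. By subadditivity, this class is closed under sums and products. It contains the multiplications by bounded functions of $(t,x)$ on $L^2(H)$, and the convolutions with kernels whose norm is in $L^1_\om$. It also contains the multipliers that are bounded and holomorphic on $\{\Re z>-\eta\}$. Indeed, for these, $e^{\eta t/2}\cN e^{-\eta t/2}$ is bounded, so that $[\cN]_j\le Ce^{-\eta j/2}$.

The next lemma is a simple form of the results on inverses of localized matrices in \cite{Bas,Jaf}.

\begin{lemma}\label{inv}
Every $\cN\in\cA_\om$ is bounded from $L^2_\om(X)$ to $L^2_\om(X_1)$. If $X_1=X$ and $\cN$ is invertible on $L^2(X)$, then $\cN^{-1}$ is bounded on $L^2_\om(X)$.
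\end{lemma}

\begin{proof}
Let $\psi(t)=\min\{\ep\lfloor t\rfloor,\om(\lfloor t\rfloor),n\}$. Summing over the block diagonals, we get
$$
\|e^\psi\cN e^{-\psi}-\cN\|\le\sum_j\big(e^{\min\{\ep j,\om(j)\}}-1\big)[\cN]_j .
$$
The sum does not depend on $n$ and tends to $0$ with $\ep$. Thus $e^\psi\cN e^{-\psi}$ is bounded uniformly in $n$. In the invertible case, so is its inverse $e^\psi\cN^{-1}e^{-\psi}$ once $\ep$ is small. Let $n\to\infty$. The limit of $\psi$ differs from $\om$ by a bounded function.
\end{proof}

\begin{proposition}\label{red}
Let $\om$ be a weight and $f\in L^2_\om(H)$. Let $y$ and $y^\sharp$ solve the full and the short memory systems with the same data $(y_0,y_1,f)$, and put $\mathcal I=|y_0|_V+|y_1|+\|f\|_{L^2_\om(H)}$.

{\rm i)} We have $\|Jy^\sharp\|_{L^2_\om(D)}\le C\mathcal I$.

{\rm ii)} The multiplier $Z=I-(JY^\sharp)\Gamma$ is invertible on $L^2(D)$, with inverse $I+(JY)\Gamma$. Moreover $Z(JY)=JY^\sharp$ and $Jy=Z^{-1}Jy^\sharp$.

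{\rm iii)} If $\Gamma Jy\in L^2_\om(H)$, then $\|y\|_\om\le C\big(\mathcal I+\|\Gamma Jy\|_{L^2_\om(H)}\big)$.
\end{proposition}

\begin{proof}
For $t\ge s$ we have $\om(t)-\om(s)\le\frac\eta2(t-s)+C$. So Lemma \ref{res} iii) and Young's inequality give
\begin{equation}\label{short}
\|y^\sharp\|_\om\le C\mathcal I .
\end{equation}
By \eqref{lap}, $Jy^\sharp=(A-\hat B^\sharp)^{-1}\big[Jf+e^{-t}y_1-(I-J)y_t^\sharp\big]$. The multiplier here belongs to $\cA_\om$, which proves i). The symbols of $Z$ and of $I+(JY)\Gamma$ are $Y^\sharp L$ and $YL^\sharp$. Together with \eqref{lap}, this proves ii). Finally, $y$ solves the short memory system with the source $f+B^\flat*y=f+\Gamma Jy$. Hence iii) follows from \eqref{short}.
\end{proof}

It remains to make the force $\Gamma Jy$ decay. The symbol $\Gamma$ is in general singular at $z=0$. The next lemma shows that vanishing moments neutralize this singularity.

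\begin{lemma}\label{fl}
Let $\om$ be a rate and let $\Pi:\Sigma\to\cL(X,X_1)$ be bounded and holomorphic. If all the moments of $q\in L^2_\om(X)$ vanish, then $\Pi q\in L^2_{c\om}(X_1)$ for some $c>0$.
\end{lemma}

\begin{proof}
The constants below do not depend on $j$ or $n$. For $\tau\neq0$, the set $\Sigma$ contains the open disc of centre $i\tau$ and radius $\frac\kappa2\min(1,|\tau|)$. By Cauchy's estimates,
$$
\|\Pi^{(j)}(i\tau)\|\le C^{j+1}j!\,(1+|\tau|^{-j}).
$$
The function $g(\tau)=\hat q(i\tau)$ is smooth, all its derivatives vanish at $0$, and $\|g^{(n)}\|_{L^2}\le CM_n$ by Plancherel's theorem. In particular $\Pi(i\tau)g(\tau)$ is smooth on $\R$. Hardy's inequality $\|\tau^{-j}G\|_{L^2}\le(j-\frac12)^{-1}\|\tau^{1-j}G'\|_{L^2}$, valid for $j\ge1$ and $G(0)=0$, gives by iteration
$$
j!\,\|\tau^{-j}g^{(n-j)}\|_{L^2}\le2^j\|g^{(n)}\|_{L^2},\qquad 0\le j\le n .
$$
Also $j!\,t^{n-j}\le\max(t,n)^n$ and $n^n\le e^{\om(n)}M_n\le e^{n\om(1)}M_n$, so that $j!\,M_{n-j}\le C^nM_n$. The Leibniz rule and Plancherel's theorem now yield $\|t^n\Pi q\|_{L^2}\le C_1^{n+1}M_n$ for all $n$, with some $C_1\ge1$. By \eqref{leg} and concavity,
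$$
\|\Pi q\|_{L^2(r,\infty;X_1)}\le Cre^{-\om(r/C_1)}\le Cre^{-\om(r)/C_1},\qquad r\ge C_1 .
$$
Any $c<1/C_1$ therefore works.
\end{proof}

\section{Proofs of the main results}\label{s5}

\subsection{Proof of Theorem \ref{th1}}

{\it Assertion} i). Suppose that $\int b\,e^{c\om}dt<\infty$ and take $f=0$. The operator $\Gamma$ is the sum of $B^\flat(0)$ and the convolution with $B^\flat+(B^\flat)'$. This kernel has norm at most $Cb(t)$ in $\cL(D,H)$. So $\Gamma$ and $Z$ belong to $\cA_{c\om}$. By Lemma \ref{inv} and Proposition \ref{red}, $\Gamma Jy=\Gamma Z^{-1}Jy^\sharp\in L^2_{c\om}(H)$, and hence $\|y\|_{c\om}<\infty$.

\medskip

{\it Assertion} ii), {\it necessity.} For $n\ge1$, let $\mathcal F_n$ be the set of $y_1\in H$ such that
$$
|(y_1,P(0))|\le n\,\|e^{-\om/n}\chi_OP\|_{L^2(H)}
$$
for all $H$-valued polynomials $P$. These sets are closed, convex and symmetric. A trajectory and a control as in Definition \ref{stab} belong to $L^1_{c\om/2}$. Hence \eqref{mom}, with $y_0=0$ and $f=\chi_Ou$, shows that the sets $\mathcal F_n$ cover $H$. By Baire's theorem, one of them contains a ball centred at $0$. For this $n$,
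$$
|P(0)|^2\le C\|e^{-\om/n}\chi_OP\|_{L^2(H)}^2 .
$$
Take $P=p(t)\chi_U(x)\mathbf e$, where $U\subset\Omega$ is any measurable set and $\mathbf e$ is a unit vector. For each fixed $p$, this gives \eqref{vmc} for almost every $x$, with $c=1/n$. One null set serves for all $p$ with rational coefficients, and then for all $p$ by continuity.

\medskip

{\it Assertion} ii), {\it sufficiency.} We first show that \eqref{vmc} also controls $p'(0)$, uniformly in $x$. Write \eqref{vmc} as $|p(0)|\le C_0\|p\|_x$, where $\|\cdot\|_x$ is the weighted $L^2$ norm on $O_x$. Put $r=1/(4C_0^2)$ and apply the inequality to the polynomial $(p(t)-p(-r))/(t+r)$. Since $\|(t+r)^{-1}\|_x\le r^{-1/2}$, we get
$$
|p(0)-p(-r)|\le C_0\|p\|_x+\tfrac12|p(-r)|,\qquad\mbox{hence}\qquad|p(-r)|\le4C_0\|p\|_x .
$$
Let $\tilde p$ be obtained from $p$ by keeping the leading coefficient and replacing each zero $\zeta$ by $|\zeta|$. Then $|\tilde p|\le|p|$ on $[0,\infty)$, while $\max_{|z|=r}|p(z)|\le|\tilde p(-r)|$. Cauchy's estimate gives $|p'(0)|\le4C_0r^{-1}\|p\|_x$.

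Integrating over $\Omega$, we obtain $|P(0)|+|P'(0)|\le C\|e^{-c\om}\chi_OP\|_{L^2(H)}$ for all $H$-valued polynomials. Given $(y_0,y_1)$, the Hahn--Banach and Riesz theorems provide $u\in L^2_{c\om}(H)$ such that $f=\chi_Ou$ satisfies \eqref{mom}, and therefore \eqref{mom2}.

By Proposition \ref{red}, $q=Jy^\sharp$ belongs to $L^2_{c\om}(D)$. Its transform $(1+z)^{-1}Y^\sharp(z)(\hat f+y_1+zy_0)$ is $O(z^n)$ for every $n$, so all its moments vanish. Moreover $\Gamma Jy=\Pi q$, where $\Pi=\Gamma\,(I+(JY)\Gamma)$ is bounded and holomorphic on $\Sigma$. Lemma \ref{fl} gives $\Gamma Jy\in L^2_{c'\om}(H)$ for some $c'\in(0,c]$. By Proposition \ref{red} iii), $\|y\|_{c'\om}<\infty$. \qed

\subsection{Proof of Theorem \ref{th3} and Corollary \ref{nl}}

Note that $\sigma\to0$ as $N\to\infty$. We assume that $\sigma\le1/2$, and set
$$
S(z)=\frac1{1+K(z)}=\prod_{n\ge N}\frac z{z+a_n},\qquad\Theta=1-S=KS,\qquad Q=(1+z)\Theta .
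$$
For $\Re z>0$, each factor of $S$ has modulus at most $1$ and differs from $1$ by at most $a_n/|z|$. Hence
\begin{equation}\label{S}
|S|\le1,\qquad|\Theta|\le2,\qquad|z\Theta|\le\sigma\qquad\mbox{for }\Re z>0 .
\end{equation}
We shall find the solution in the form $Jy=Sq$, $w=QA_0q$, with $q\in L^2_\om(D)$.

\medskip

{\it Step 1. The multipliers $S$, $Q$ and $S\Gamma$ belong to $\cA_\om$.} Each of them is holomorphic outside $[-1,0]$, including at infinity. Each is the sum of a polynomial and $Sg$, where $g$ is $1$, $-(1+z)$ or $\Gamma$. It is therefore the sum of a constant operator and the convolution with the continuous kernel
$$
\frac1{2\pi i}\oint e^{zt}S(z)g(z)\,dz ,
$$
where the contour surrounds $[-1,0]$. For $t\ge1$, put $r=t^{-1/2}$ and integrate over the boundary of the rectangle $-2\le\Re z\le1/t$, $|\Im z|\le r$. Its distance to $[-1,0]$ is at least $1/t$, so $\|g\|\le Ct$ on it.

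At a point of the contour with $\Re z=-s\le0$, we have $|z+a_n|\ge r$, and so
$$
\Big|\frac z{z+a_n}\Big|^2=1+\frac{2a_ns-a_n^2}{|z+a_n|^2}\le e^{2a_nst}.
$$
Thus every subproduct of $S$ has modulus at most $e^{st/2}$ there. If $s\ge r$, this gives $|e^{zt}S|\le e^{-\sqrt t/2}$.

On the rest of the contour $|\Re z|\le r$, and $|e^{zt}|$ times the modulus of any subproduct is at most $e$. Each factor with $a_n\ge5r$ has modulus at most $\sqrt2/4<1/e$, and there are at least $2\om(t)-N$ such factors. Hence $|e^{zt}S|\le e^{N+1-2\om(t)}$ there.

Finally $\om(t)/\sqrt t\le\frac12\int_t^\infty\om(s)s^{-3/2}ds\to0$. So the three kernels are $O(te^{-2\om(t)})$, and they lie in $L^1_\om$.

\medskip

{\it Step 2. For small $\sigma$, the operator $\cN_0=S+(JY)\rho\,QA_0$ is invertible on $L^2(D)$.} Since $S=I-JQ$, we have $\cN_0=I+P_1P_2$ with the bounded operators
$$
P_1=(JY)\rho-JA_0^{-1}:L^2(H)\to L^2(D),\qquad P_2=QA_0:L^2(D)\to L^2(H).
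$$
Now $I+P_1P_2$ is invertible if $I+P_2P_1$ is, and
\begin{equation}\label{swap}
I+P_2P_1=I+\mathcal X+\big[\Theta(A_0Y-I)\big]\rho,\qquad\mathcal X:=\Theta\,(\rho-1).
\end{equation}
The norm of the multiplier in brackets tends to $0$ with $\sigma$. For $|z|\le\sqrt\sigma$ this follows from $A_0Y(z)\to I$. For $|z|\ge\sqrt\sigma$, \eqref{S} and Lemma \ref{res} bound it by $C\sigma(1+|z|)/|z|\le C\sqrt\sigma$.

The motion of the control enters through $\mathcal X$. The function $R(t,x)=\int_0^t(\rho(s,x)-1)\,ds$ vanishes at the multiples of $T$, so $|R|\le T$. For $v\in L^2(H)$, the function $h=\Theta v$ lies in $H^1(0,\infty;H)$, with $h(0)=0$, $\|h\|\le2\|v\|$ and $\|h_t\|\le\sigma\|v\|$. From $(\rho-1)h=(Rh)_t-Rh_t$ and \eqref{S}, we get
$$
\|\Theta(\rho-1)\Theta v\|\le\sigma\|Rh\|+2\|Rh_t\|\le4\sigma T\|v\| .
$$
Thus $\|\mathcal X\|\le C$ and $\|\mathcal X^2\|\le C\sigma$, with $C$ independent of $\sigma$. Consequently $(I+\mathcal X)^{-1}=(I-\mathcal X)(I-\mathcal X^2)^{-1}$ exists and stays bounded as $\sigma\to0$. So the operator \eqref{swap} is invertible for small $\sigma$.

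\medskip

{\it Step 3. Existence and decay.} By Step 2 and Proposition \ref{red} ii), the operator
$$
\cN=Z\cN_0=S-(JY^\sharp)(S\Gamma)+(JY^\sharp)\rho\,QA_0
$$
is invertible on $L^2(D)$. The singular symbol $\Gamma$ occurs in it only through $S\Gamma$, so $\cN\in\cA_\om$ by Step 1. Let $y^\sharp$ solve the short memory system with the data $(y_0,y_1,f)$, and put
$$
q=\cN^{-1}Jy^\sharp,\qquad w=QA_0q .
$$
By Lemma \ref{inv} and Proposition \ref{red} i), $\|q\|_{L^2_\om(D)}+\|w\|_{L^2_\om(H)}\le C\mathcal I$.

Let $y$ solve the full system with the source $f-\rho w$. By Proposition \ref{red} ii),
$$
Jy=Z^{-1}\big(Jy^\sharp-(JY^\sharp)\rho w\big)=Z^{-1}ZSq=Sq .
$$
Hence $KA_0\hat y=(1+z)KSA_0\hat q=\hat w$, which is \eqref{fb}. Furthermore $\Gamma Jy=(S\Gamma)q$ has norm at most $C\mathcal I$ in $L^2_\om(H)$. Now \eqref{est} follows from Proposition \ref{red} iii).

\medskip

{\it Step 4. Uniqueness.} For $\Re z\ge1$ we have $|K(z)|\le2\sigma/|z|$, and so $\|KA_0Y\|_{\cL(H)}\le C\sigma$. Let $(y,w)$ solve the closed loop with zero data. Cut off the source $-\rho w$ at a time $\tau$, which does not change $y$ on $[0,\tau]$. Plancherel's theorem on the line $\Re z=1$ gives
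$$
\|e^{-t}w\|_{L^2(0,\tau;H)}\le C\sigma\|\rho\|_{L^\infty}\|e^{-t}w\|_{L^2(0,\tau;H)} .
$$
For small $\sigma$ we conclude that $w=0$, and then $y=0$. This proves Theorem \ref{th3}.

\medskip

For Corollary \ref{nl}, map $v$ to the closed loop solution with $f=\Phi(v)$. On the ball $\|v\|_\om\le r$ we have $\|\Phi(v)-\Phi(\tilde v)\|_{L^2_\om(H)}\le o(1)\|v-\tilde v\|_\om$ as $r\to0$. By \eqref{est}, the map is a contraction of this ball when $r$, and then the data, are small. Its fixed point is the required solution, and \eqref{est} gives the bound. \qed

\subsection{Proof of Theorem \ref{th2}}

If \eqref{two} holds, then so does \eqref{rec}, and Theorem \ref{th3} applies. Conversely, suppose that \eqref{sys} is $\om$-stabilizable. The integral in \eqref{two} converges by Proposition \ref{barrier}, whatever $O$ is. If $O$ is periodic, Theorem \ref{th1} and \eqref{vmc} with $p=1$ give, for almost every $x$,
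$$
1\le C\,|O_x\cap(0,T)|\sum_{j\ge0}e^{-2c\om(jT)} .
$$
The series converges, and the first condition in \eqref{two} follows. \qed

\subsection{Proof of Theorem \ref{th4}}

By Theorem \ref{th1}, we have to decide whether the VMC holds for $\om=t^\gamma$. As is usual in weighted polynomial approximation (see \cite{Koo,BS}), we use entire functions with zeros in the given set.

\medskip

{\it Step 1. A canonical product.} Fix $\theta\in(0,1/2)$. The gaps $d_n=t_n-t_{n-1}$ satisfy $d_n\sim t_n/(2\beta\log t_n)$. Choose $n_0\geq2$ so that $d_n\ge4$ and $t_n\le2t_{n-1}$ for $n\ge n_0$. Put
\begin{equation}\label{mn}
m_n=\lceil t_n^\theta-t_{n-1}^\theta\rceil,\qquad\mbox{so that}\qquad m_n\log t_n\sim\frac\theta{2\beta}\,t_n^\theta .
\end{equation}
For each $n\ge n_0$, choose $m_n$ points $\zeta$ in $[t_n,t_n+1]$, not necessarily distinct. Let $F_n(z)$ be the product of the corresponding factors $1-z/\zeta$. There are $O(r^\theta)$ points in $[0,r]$. So the product over all the points converges, and
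\begin{equation}\label{up}
\prod_\zeta(1+|z|/\zeta)\le e^{C|z|^\theta}.
\end{equation}
We claim that, uniformly in the choice of the points and of $t\in[t_n,t_n+2]$,
\begin{equation}\label{riem}
\sum_{j\ge n_0,\ j\ne n}\log|F_j(t)|=\big(\pi\cot\pi\theta+o(1)\big)\,t_n^\theta\qquad\mbox{as }n\to\infty .
\end{equation}
The sum equals $t_n^\theta\int_0^\infty\psi_n(s)\,d(s^\theta)$, where $\psi_n=\log|F_j(t)|/(t_j^\theta-t_{j-1}^\theta)$ on the cell $(t_{j-1}/t_n,t_j/t_n]$ for $j\ge n_0$, $j\ne n$, and $\psi_n=0$ elsewhere. For every $s\ne1$, we have $\psi_n(s)\to\log|1-1/s|$.

Let $s$ lie in the $j$-th cell and let $\zeta$ be a zero of $F_j$. Then $\zeta\asymp st_n$ and $t/\zeta\le2/s$. Since the gaps are at least $4$ and consecutive gaps are comparable, $|t-\zeta|\ge\frac12|t_n-t_j|\ge c|1-s|t_n$. Hence $|\psi_n(s)|\le C(1+|\log s|+|\log|1-s||)$ for $s\le4$, and $|\psi_n(s)|\le C/s$ for $s>4$. Dominated convergence applies along any sequence of choices. The classical formula $\int_0^\infty\log|1-1/s|\,d(s^\theta)=\pi\cot\pi\theta$ (see \cite{Lev}) gives \eqref{riem}.

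The sizes in \eqref{mn} and \eqref{riem} compete through
$$
\Lambda(\theta)=\pi\cot\pi\theta-\frac\theta{2\beta}.
$$
This function is strictly decreasing on $(0,1/2)$ and vanishes at $\gamma_\beta$.

\medskip

{\it Step 2. The case $\gamma<\gamma_\beta$.} Take $\theta=\gamma$ and write $\Lambda=\Lambda(\gamma)>0$. Fix $x$, and intervals $I_n=(\alpha_n,\alpha_n+\ell)\subset O_x\cap(t_n,t_n+1)$. For $s\in(0,\ell/2)$, choose the points
$$
\zeta_{n,i}=\alpha_n+s+\frac{i\ell}{2m_n},\qquad0\le i<m_n,
$$
and let $F=\prod_{n\ge n_0}F_n$. We have
$$
\prod_{i'\ne i}|\zeta_{n,i}-\zeta_{n,i'}|=\Big(\frac\ell{2m_n}\Big)^{m_n-1}i!\,(m_n-1-i)!\ge c^{m_n}.
$$
So $|\zeta F_n'(\zeta)|\ge(c/t_n)^{m_n}$ at each zero $\zeta$ of $F_n$. Also $|F_n(t_n+2)|\ge(t_n+1)^{-m_n}$, and $|F(z)|\ge|F(|z|)|$ for all $z$. By \eqref{mn} and \eqref{riem},
$$
|\zeta_{n,i}F'(\zeta_{n,i})|\ge c\,e^{\Lambda t_n^\gamma/2},\qquad\min_{|z|=t_n+2}|F(z)|\ge c\,e^{\Lambda t_n^\gamma/2},
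$$
with $c>0$ independent of $n,i,s,x$. For bounded $n$, the uniformity follows from the separation of the points.

Let $p$ be a polynomial. Integrate $p(z)/(zF(z))$ over the circle $|z|=t_n+2$ and let $n\to\infty$. The residue theorem gives
$$
p(0)=-\sum_{n,i}\frac{p(\zeta_{n,i})}{\zeta_{n,i}F'(\zeta_{n,i})}.
$$
Averaging over $s$ and using the Cauchy--Schwarz inequality, we obtain
$$
|p(0)|\le C\sum_{n\ge n_0}m_ne^{-\Lambda t_n^\gamma/2}\int_{I_n}|p|\,dt\le C\Big(\int_{O_x}|p|^2e^{-\Lambda t^\gamma/2}dt\Big)^{1/2}.
$$
The constant does not depend on $x$, so the VMC holds.

\medskip

{\it Step 3. The case $\gamma>\gamma_\beta$.} Choose $\theta$ with $\gamma_\beta<\theta<\min(\gamma,1/2)$, so that $\Lambda(\theta)<0$. Take $F_j(z)=(1-z/t_j)^{m_j}$ and $F=\prod_{j\ge n_1}F_j$, where $n_1\ge n_0$.

Let $t\in[t_n,t_n+1]$ with $n\ge n_1$. The term $\log|F_j(t)|$ is positive exactly when $t_j<t/2$. Hence the sum of these terms over $j\ge n_1$, $j\ne n$, is either nonpositive or at most the sum in \eqref{riem}. Since $\cot\pi\theta>0$ and $|F_n(t)|\le t_n^{-m_n}$, we get
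$$
\log|F(t)|\le(\Lambda(\theta)+o(1))\,t_n^\theta ,
$$
with $o(1)$ independent of $n_1$. We fix $n_1$ so large that $|F|<1$ on all these intervals. On the intervals with $n<n_1$, every factor of $F$ lies in $(0,1)$. Thus $|F|<1$ on $O_x$, while $F(0)=1$.

For an integer $l\ge1$, the power $F^l$ is the pointwise limit of its partial products. These are polynomials equal to $1$ at $0$, and by \eqref{up} they are bounded by $e^{Clt^\theta}$. Since $\theta<\gamma$, the VMC and dominated convergence would give
$$
1\le C\int_{O_x}|F(t)|^{2l}e^{-2ct^\gamma}dt,\qquad\forall\,l\ge1 .
$$
The integral tends to $0$ as $l\to\infty$, so the VMC fails. \qed

\section{Further comments and open problems}\label{s6}

\begin{itemize}
\item Assumption (H) makes the memory dissipative in the whole body. Our results do not cover a memory confined to a subdomain, or the lower order memory of \cite{LZZ}. There the optical rays should matter again. For integrable kernels that are superpositions of decaying exponentials, we expect a periodic MGCC to give the rates of Theorem \ref{th3}, but we have not proved this.

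\item All the rates considered here are subexponential. When $b$ decays exponentially, Theorem \ref{th1} i) applies to each of them, and we say nothing about the best exponential rate.

\item The feedback \eqref{fb} acts only in $O$, but it uses the past of $A_0y$ at $x$ also at times outside $O_x$. We do not know whether measurements made only in $O$ can give the same rates. For the sparse regions of Theorem \ref{th4} our controls are open loop, and the case $\gamma=\gamma_\beta$ is undecided.

\item Corollary \ref{nl} concerns small data and a linear memory. With a nonlinear memory, the moments to be cancelled are those of a nonlinear function of the strain. It would be interesting to know when the threshold $e^{-\sqrt t}$ persists.
\end{itemize}

\section{Appendix: Some technical proofs}

\subsection{Proof of Proposition \ref{wp}}

We use the usual internal variables for completely monotone kernels (compare \cite{DM}). Put $v=y_t$ and $\xi_\la(t)=y(t)-\la\int_0^te^{-\la(t-s)}y(s)\,ds$. The system becomes
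\begin{equation}\label{ext}
y_t=v,\qquad v_t=-A_0y-\int C_\la\xi_\la\,d\nu+f,\qquad\partial_t\xi_\la=v-\la\xi_\la,
\end{equation}
with $\xi_\la(0)=y_0$. On $V\times H\times L^2(\nu;V)$, take the equivalent squared norm
$$
\mathcal E=\langle A_0y,y\rangle+|v|^2+\int\langle C_\la\xi_\la,\xi_\la\rangle\,d\nu .
$$
Give the operator in \eqref{ext} the domain defined by $v\in V$, $\la\xi_\la\in L^2(\nu;V)$ and $A_0y+\int C_\la\xi_\la\,d\nu\in H$. It is dissipative, since for $f=0$,
$$
\mathcal E'=-2\mathcal D,\qquad\mathcal D:=\int\la\langle C_\la\xi_\la,\xi_\la\rangle\,d\nu .
$$
Its resolvent equation at the point $1$ reduces to inverting $I+A_0+\int(1+\la)^{-1}C_\la\,d\nu$ from $V$ to $V'$, which the Lax--Milgram lemma allows. So it generates a contraction semigroup. Duhamel's formula gives the solution and the estimate, and \eqref{lap} follows by taking Laplace transforms. If $y$ is a solution with zero data, the primitive in time of $(y,v,\xi)$ is a classical solution of \eqref{ext} with zero data. Hence $y=0$. \qed

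\subsection{Proof of Lemma \ref{res}}

{\it Assertion} i). Write $L(z)=z^2+E(z)$, where
$$
E(z)=A-\hat B(z)=A_0+\int\frac z{z+\la}\,C_\la\,d\nu .
$$
For $\Re z\ge0$, the number $z/(z+\la)$ has nonnegative real part and modulus at most $1$. Thus $\Re\langle E(z)\ph,\ph\rangle\ge\delta|\ph|_V^2$, and the coefficients of $E(z)$ are uniformly Lipschitz. By $H^2$ regularity for coercive systems (\cite[Chapter 4]{McL}), $E(z):D\to H$ is an isomorphism with uniformly bounded inverse. In particular $L(z):D\to H$ is Fredholm of index zero.

By dominated convergence, $L(z)\to A_0$ in $\cL(D,H)$ as $z\to0$ with $|\arg z|\le3\pi/4$. A Neumann series proves the assertion in this sector for $|z|\le r_0$, with some $r_0\in(0,1)$.

Next let $\Re z\ge0$, $|z|\ge r_0/2$ and $L(z)\ph=g$. Then
$$
|g|\,|z\ph|\ge\Re\big[\bar z\langle L(z)\ph,\ph\rangle\big]\ge\delta|\ph|_V^2\int\frac{\la|z|^2}{(|z|+\la)^2}\,d\nu\ge c|\ph|_V^2 .
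$$
The equation also gives $|z\ph|^2\le C|\ph|_V^2+|g||\ph|$. Hence $|z\ph|\le C|g|$, and $|\ph|_D\le C|g-z^2\ph|\le C|z||g|$. So $L(z)$ is invertible, with
$$
\|Y(z)\|_{\cL(H)}\le C/|z|,\qquad\|Y(z)\|_{\cL(H,D)}\le C|z| .
$$

Finally let $z=i\tau-s$ with $|\tau|\ge r_0/2$ and $0\le s\le\kappa\le r_0/4$. Then $|z+\la|^2\ge c\la|\tau|$, so that $E'(z)=\int\la(z+\la)^{-2}C_\la\,d\nu$ has norm at most $C/|\tau|$ in $\cL(D,H)$. It follows that $\|(L(z)-L(i\tau))Y(i\tau)\|_{\cL(H)}\le C\kappa$. For small $\kappa$, another Neumann series covers the rest of $\Sigma$.

\medskip

{\it Assertion} ii). Apply the same argument to $E^\sharp=A-\hat B^\sharp$. This function is holomorphic for $\Re z>-\la_0/2$, with a bounded derivative in $\cL(D,H)$. The first Neumann series therefore covers a full disc about $0$, and we obtain $Y^\sharp$ on a half-plane $\Re z>-\eta$. The bound on the derivative also extends $(E^\sharp)^{-1}$ boundedly to such a half-plane.

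\medskip

{\it Assertion} iii). Consider classical solutions of \eqref{ext} for the short memory system, with $f=0$. Now $\mathcal D\ge\la_0\delta\int|\xi_\la|_V^2\,d\nu$. Let $\bar\xi$ be the $\nu$-mean of $\xi_\la$ over a compact subset of $(\la_0,\infty)$ of positive measure. From \eqref{ext} and Young's inequality,
$$
\frac d{dt}(v,y)\le|v|^2-\frac\delta2|y|_V^2+C\mathcal D,\qquad-\frac d{dt}(v,\bar\xi)\le-\frac12|v|^2+\frac\delta{16}|y|_V^2+C\mathcal D .
$$
For large $M$, the functional $M\mathcal E+(v,y)-4(v,\bar\xi)$ is equivalent to $\mathcal E$. Its derivative is at most $-|v|^2-\frac\delta4|y|_V^2-\mathcal D\le-c\,\mathcal E$. So the semigroup is exponentially stable. Duhamel's formula gives iii), after decreasing $\eta$ if necessary. \qed

\begin{thebibliography}{99}

\bibitem{Akh} N.~I.~Akhiezer. {\it The Classical Moment Problem and Some Related Questions in Analysis}. Oliver \& Boyd, Edinburgh, 1965.

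\bibitem{Bas} A.~G.~Baskakov. {\it Wiener's theorem and the asymptotic estimates of the elements of inverse matrices}. Funct. Anal. Appl. {\bf 24} (1990), 222--224.

\bibitem{BM} U.~Biccari and S.~Micu. {\it Null-controllability properties of the wave equation with a second order memory term}. J. Differential Equations {\bf 267} (2019), 1376--1422.

\bibitem{Bom} G.~J.-M.~Bomisso. {\it Two-sided weighted-history transfer for abstract systems with infinite memory}. arXiv:2611.31625.

\bibitem{BS} A.~Borichev and M.~Sodin. {\it The Hamburger moment problem and weighted polynomial approximation on discrete subsets of the real line}. J. Anal. Math. {\bf 76} (1998), 219--264.

\bibitem{CRZ} F.~W.~Chaves-Silva, L.~Rosier and E.~Zuazua. {\it Null controllability of a system of viscoelasticity with a moving control}. J. Math. Pures Appl. {\bf 101} (2014), 198--222.

\bibitem{CZZ} F.~W.~Chaves-Silva, X.~Zhang and E.~Zuazua. {\it Controllability of evolution equations with memory}. SIAM J. Control Optim. {\bf 55} (2017), 2437--2459.

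\bibitem{CP} M.~Conti and V.~Pata. {\it General decay properties of abstract linear viscoelasticity}. Z. Angew. Math. Phys. {\bf 71} (2020), Paper No. 6.

\bibitem{Daf} C.~M.~Dafermos. {\it Asymptotic stability in viscoelasticity}. Arch. Rational Mech. Anal. {\bf 37} (1970), 297--308.

\bibitem{Dav} E.~J.~Davison. {\it Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem}. IEEE Trans. Automat. Control {\bf 21} (1976), 35--47.

\bibitem{DM} W.~Desch and R.~K.~Miller. {\it Exponential stabilization of Volterra integral equations with singular kernels}. J. Integral Equations Appl. {\bf 1} (1988), 397--433.

\bibitem{FP} M.~Fabrizio and S.~Polidoro. {\it Asymptotic decay for some differential systems with fading memory}. Appl. Anal. {\bf 81} (2002), 1245--1264.

\bibitem{IP} S.~Ivanov and L.~Pandolfi. {\it Heat equation with memory: lack of controllability to rest}. J. Math. Anal. Appl. {\bf 355} (2009), 1--11.

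\bibitem{Jaf} S.~Jaffard. {\it Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications}. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf 7} (1990), 461--476.

\bibitem{Koo} P.~Koosis. {\it The Logarithmic Integral I}. Cambridge University Press, Cambridge, 1988.

\bibitem{Lev} B.~Ya.~Levin. {\it Lectures on Entire Functions}. American Mathematical Society, Providence, RI, 1996.

\bibitem{LT} H.~Logemann and S.~Townley. {\it Low-gain control of uncertain regular linear systems}. SIAM J. Control Optim. {\bf 35} (1997), 78--116.

\bibitem{LZZ} Q.~L\"u, X.~Zhang and E.~Zuazua. {\it Null controllability for wave equations with memory}. J. Math. Pures Appl. {\bf 108} (2017), 500--531. arXiv:1507.02359.

\bibitem{LZ} Q.~L\"u and E.~Zuazua. {\it On the lack of controllability of fractional in time ODE and PDE}. Math. Control Signals Systems {\bf 28} (2016), Art. 10.

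\bibitem{MRR} P.~Martin, L.~Rosier and P.~Rouchon. {\it Null controllability of the structurally damped wave equation with moving control}. SIAM J. Control Optim. {\bf 51} (2013), 660--684.

\bibitem{McL} W.~McLean. {\it Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, Cambridge, 2000.

\bibitem{RS1} I.~Romanov and A.~Shamaev. {\it Non controllability to rest of the two-dimensional distributed system governed by the integrodifferential equation}. arXiv:1408.0382.

\bibitem{RS2} I.~Romanov and A.~Shamaev. {\it Exact controllability of the distributed system governed by the wave equation with memory}. arXiv:1503.04461.

\bibitem{WZZ} G.~Wang, Y.~Zhang and E.~Zuazua. {\it Observability for heat equations with time-dependent analytic memory}. Arch. Ration. Mech. Anal. {\bf 248} (2024).

\end{thebibliography}
\end{document}
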